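\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inn}[1]{\left\langle #1\right\rangle}

\title{A Scalar Proof of Global Convergence of Implicit Gradient Descent\\
for Training Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
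Implicit gradient descent (IGD) is a stable way to train neural networks whose gradient flow is stiff.
Li, Chen and Huang showed that, for a wide two-layer network with quadratic loss, randomly initialized IGD drives the loss to zero at a linear rate.
In this paper, we give a short, self-contained proof of their theorem.
We project the residual onto the direction that it has after the step.
The update is then parallel to the gradient of one scalar function, and a single use of the mean value theorem gives both the decay of the loss and the confinement of the weights.
No matrix is estimated after initialization.
The proof also removes the quartic term from the width condition, admits larger learning rates, and doubles the exponent in the rate.
\end{abstract}

\section{Introduction}
Gradient descent (GD) for a loss $L(\theta)$ is the forward Euler scheme for the flow $\dot\theta=-\nabla L(\theta)$.
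When this flow is stiff, GD is stable only for very small learning rates.
The backward Euler scheme
\begin{equation}\label{igd}
\theta_{n+1}=\theta_n-\alpha\nabla L(\theta_{n+1}),
\end{equation}
with learning rate $\alpha>0$, is the classical remedy and is called implicit gradient descent (IGD).

\citet{LCH23} proposed IGD for physics-informed neural networks (PINNs).
Their main theorem concerns a two-layer network with $m$ hidden units, fitted to $N$ data points with the quadratic loss.
Let $\lambda_0$ be the least eigenvalue of the limit Gram matrix, defined in Section~\ref{sec:main}.
The theorem says that there are constants $C_1,C_2,C_3>0$, independent of $m,N,\lambda_0$, such that the conditions
\begin{equation}\label{old-hyp}
m\ge\max\left\{\frac{16C_1N^2}{\lambda_0^2}\log\frac{2N}{\delta},\ \frac{16C_2^2N^4}{\lambda_0^4}\right\},
\qquad \alpha\le\frac{C_3\lambda_0}{N^2}
\end{equation}
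imply, with probability at least $1-\delta$,
\begin{equation}\label{old-rate}
L(\theta_n)\le\left(1+\frac{\alpha\lambda_0}{2}\right)^{-n}L(\theta_0),\qquad n=0,1,2,\dots
\end{equation}
(They use one generic letter $C$ for all such constants.)

Two facts have to be proved together: the loss decays while the weights are near their initial values, and the weights stay near those values.
We obtain both from one chain of inequalities for the residual norm $\rho=\sqrt{2L}$,
\begin{equation}\label{chain}
\rho(\theta_n)-\rho(\theta_{n+1})\ \ge\ \mu\norm{\theta_n-\theta_{n+1}}\ \ge\ \alpha\mu^2\rho(\theta_{n+1}),
\qquad \mu=\sqrt{\lambda_0/2}.
\end{equation}
The first inequality confines the weights, and the two outer terms give the rate.
For an implicit step, \eqref{chain} follows from calculus in one variable.

\subsection{Contributions}
\begin{itemize}
\item We prove the theorem of \citet{LCH23} in full, for every solution of the implicit equation.
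The analysis of training consists of a one-line bound on the step and one application of the mean value theorem.
The facts needed about the network and its initialization, including $\lambda_0>0$, are proved as well.
Beyond elementary calculus and probability, we quote only Hoeffding's lemma.
\item The same proof gives a stronger statement.
The term $N^4/\lambda_0^4$ in \eqref{old-hyp} is not needed, the learning rate may be of order $1/N$, and the exponent $-n$ in \eqref{old-rate} becomes $-2n$.
\item Two short supplements describe large learning rates.
The rate persists for every $\alpha>0$ if each step minimizes the proximal objective, but it can fail for other solutions of \eqref{igd}.
\end{itemize}

\subsection{Related Work}
\textbf{Gradient descent.}
\citet{Du19} proved global convergence of GD for wide networks with smooth activations by following the Gram matrix through training.
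Positivity of the limit Gram matrix and its entrywise concentration are taken from that work.
Our proof of positivity uses a classical device for ridge functions, differentiation in directions that annihilate all terms but one \citep[see][]{DS84,BP99}.
\citet{OS19} introduced the potential ``residual norm plus a multiple of the distance to initialization'', which we borrow.
They control it for GD through a matrix recursion for the residual.
\citet{OS20} combined it with a Lipschitz bound on the Jacobian, of the kind in our Lemma~\ref{lem:smooth}, to reach quadratic over-parameterization for GD.

\textbf{Implicit gradient descent.}
The proof of \citet{LCH23} adapts that of \citet{Du19}.
It writes the new residual as a resolvent of the current Gram matrix applied to the old residual plus a remainder.
Three lemmas inside the induction then bound the movement of each neuron, the drift of the Gram matrix, and the remainder.
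\citet{Xu24} carry this scheme over to PINNs and to arbitrary learning rates, with a width that grows with the learning rate.
Here \eqref{chain} replaces the recursion and these three lemmas.

\textbf{Proximal point methods.}
Bounding the length of a proximal step by the decrease of a function of the loss is a known idea from the theory of \L{}ojasiewicz inequalities \citep{BDLM10}.
The closest general result is due to \citet[Theorem~1.6 and Corollary~1.7]{DMP23}.
They prove an estimate like the first inequality of \eqref{chain}, and a linear rate, in complete metric spaces under a Polyak--\L{}ojasiewicz inequality around the starting point.
Together with estimates such as our Lemmas~\ref{lem:pos}--\ref{lem:init}, this already gives linear convergence of proximal minimizers for every learning rate, so we claim no novelty for that fact.
Their confinement argument uses Ioffe's lemma from variational analysis.
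It concerns global minimizers of the proximal objective, so a further argument is needed to cover all solutions of \eqref{igd}.
\citet{LDZ24} give short proofs for weakly convex losses, but assume a regularity condition on a whole sublevel set, whereas here the Gram matrix is controlled only near the initialization.
Our argument works directly with \eqref{igd} and uses the least-squares structure in place of these tools.
This derivation of \eqref{chain} is what we add to the earlier ideas.

\subsection{Organization of the paper}
Section~\ref{sec:method} introduces the projection and illustrates it on a linear model.
Section~\ref{sec:main} states the assumptions and the theorem, and Section~\ref{sec:concl} concludes.
Appendix~\ref{app:proof} contains the complete proof.
Appendix~\ref{app:large} treats large learning rates and is not needed for the theorem.

\section{Methodology}\label{sec:method}

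\subsection{Projection of the residual}
Let $\bu(\theta)\in\R^N$ be a smooth vector of predictions and let $\y\in\R^N$ be the vector of labels.
All vector norms are Euclidean.
For a unit vector $\e\in\R^N$, put
\[
\rho(\theta)=\norm{\bu(\theta)-\y},\qquad
L(\theta)=\tfrac12\rho(\theta)^2,\qquad
f_\e(\theta)=\inn{\e,\bu(\theta)-\y}.
\]
Then $\rho=\max_{\e}f_\e$.
Given $\theta$, choose $\e$ with $\bu(\theta)-\y=\rho(\theta)\e$; any unit vector will do if $\rho(\theta)=0$.
For this fixed $\e$ we have
\begin{equation}\label{touch}
f_\e\le\rho\ \text{ everywhere},\qquad
f_\e(\theta)=\rho(\theta),\qquad
\nabla L(\theta)=\rho(\theta)\nabla f_\e(\theta),
\end{equation}
the last identity by the chain rule.
We shall always make this choice at the \emph{new} iterate.

\subsection{A linear example}
Suppose that $\bu(\theta)=A\theta$ and $AA^T\succeq\mu^2I$.
Choose $\e$ at $\theta_{n+1}$.
The function $f_\e$ is affine, its gradient $\g=A^T\e$ has norm at least $\mu$, and \eqref{igd} reads $\theta_n-\theta_{n+1}=\alpha\rho(\theta_{n+1})\g$.
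Hence
\[
\rho(\theta_n)-\rho(\theta_{n+1})\ge f_\e(\theta_n)-f_\e(\theta_{n+1})=\norm{\g}\norm{\theta_n-\theta_{n+1}},
\]
and \eqref{chain} follows.
For a wide network, $\nabla f_\e$ is almost constant on the relevant ball, and the proof will be the same computation with a little slack.

\subsection{Solvability of the implicit step}
Since $L\ge0$, the proximal objective
\begin{equation}\label{prox}
\theta\longmapsto\tfrac12\norm{\theta-\theta_n}^2+\alpha L(\theta)
\end{equation}
is coercive and has a global minimizer.
Its gradient vanishes there, so \eqref{igd} has a solution for every $\theta_n$ and every $\alpha>0$.
There may be other solutions.
By an \emph{IGD sequence} we mean any sequence that satisfies \eqref{igd}.

\section{Training dynamics analysis of IGD}\label{sec:main}

\textbf{Quadratic loss.}
The data are $(\x_i,y_i)\in\R^d\times\R$ for $1\le i\le N$.
The predictions and the loss are
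\[
u_i(\W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\w_r^T\x_i),\qquad
L(\W)=\frac12\sum_{i=1}^N\bigl(u_i(\W)-y_i\bigr)^2,
\]
where $\W=(\w_1,\dots,\w_m)$ is regarded as a vector in $\R^{md}$.
The signs $a_r$ are uniform on $\{-1,1\}$, the blocks of the initial point $\W_0$ have law $\mathcal N(\mathbf 0,\mathbf I)$, and all of these are independent.
The signs stay fixed, and the first layer is trained by
\[
\W_{n+1}=\W_n-\alpha\nabla L(\W_{n+1}).
\]
The limit Gram matrix and its least eigenvalue are
\[
\mH^\infty_{ij}=\x_i^T\x_j\,\E_{\w\sim\mathcal N(\mathbf 0,\mathbf I)}\bigl[\sigma'(\w^T\x_i)\sigma'(\w^T\x_j)\bigr],
\qquad \lambda_0=\lambda_{\min}(\mH^\infty).
\]
Fix a constant $B\ge1$.

\begin{assumption}\label{ass1}
The activation $\sigma$ is $C^\infty$ and is not a polynomial.
The functions $\sigma$ and $\sigma'$ are $B$-Lipschitz, and $|\sigma(0)|\le B$.
\end{assumption}

\begin{assumption}\label{ass2}
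The inputs are nonzero, and $\x_i$ is not a multiple of $\x_j$ when $i\ne j$.
\end{assumption}

These are the assumptions of \citet{LCH23}, except that we do not need $\sigma$ to be analytic.
The word ``nonzero'' matters only when $N=1$, where a zero input gives $\lambda_0=0$ and no width satisfies \eqref{old-hyp}.

\begin{theorem}\label{thm}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $\norm{\x_i}\le B$ and $|y_i|\le B$ for all $i$.
Then $\lambda_0>0$.
If $0<\delta<1$ and
\begin{equation}\label{hyp}
m\ge\frac{(160B^7)^2N^2}{\lambda_0^2}\log\frac{2N}{\delta},
\qquad 0<\alpha\le\frac1{2B^4N},
\end{equation}
then, with probability at least $1-\delta$, every IGD sequence starting at $\W_0$ satisfies
\begin{equation}\label{rate}
L(\W_n)\le\left(1+\frac{\alpha\lambda_0}{2}\right)^{-2n}L(\W_0),\qquad n=0,1,2,\dots
\end{equation}
\end{theorem}

Since $\lambda_0\le\mH^\infty_{11}\le B^4$, condition \eqref{old-hyp} implies \eqref{hyp} when $C_1=1600B^{14}$, $C_3=1/(2B^8)$ and $C_2$ is arbitrary.
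Also, \eqref{rate} implies \eqref{old-rate}.
Thus Theorem~\ref{thm} contains Theorem~1 of \citet{LCH23}.

\medskip\noindent
\textbf{Large learning rates.}
A statement about all IGD sequences needs some upper bound on $\alpha$, as an example in Appendix~\ref{app:large} shows.
The bound can be dropped if the solution is selected by \eqref{prox}.

\begin{corollary}\label{cor}
Theorem~\ref{thm} holds for every $\alpha>0$, with the same width, for sequences in which each step is a global minimizer of \eqref{prox}.
\end{corollary}

\section{Conclusion}\label{sec:concl}
An implicit step for a quadratic loss is parallel to the gradient of a scalar function that touches the residual norm from below at the new iterate.
This reduces the convergence theorem for wide two-layer networks to the mean value theorem and two estimates at initialization.
Like the theorem of \citet{LCH23}, our result concerns exact full-batch steps and the regression loss.
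It does not address mini-batches, inexact inner solvers or the PINN loss.

\begin{thebibliography}{99}

\bibitem[Bolte et~al.(2010)]{BDLM10}
J.~Bolte, A.~Daniilidis, O.~Ley and L.~Mazet.
Characterizations of \L{}ojasiewicz inequalities: subgradient flows, talweg, convexity.
\emph{Trans. Amer. Math. Soc.} 362, 2010. See also arXiv:0802.0826.

\bibitem[Buhmann and Pinkus(1999)]{BP99}
M.~D. Buhmann and A.~Pinkus.
Identifying linear combinations of ridge functions.
\emph{Adv. Appl. Math.} 22:103--118, 1999.

\bibitem[Dello~Schiavo et~al.(2023)]{DMP23}
L.~Dello~Schiavo, J.~Maas and F.~Pedrotti.
Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces.
arXiv:2304.05239, 2023.

\bibitem[Diaconis and Shahshahani(1984)]{DS84}
P.~Diaconis and M.~Shahshahani.
On nonlinear functions of linear combinations.
\emph{SIAM J. Sci. Statist. Comput.} 5:175--191, 1984.

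\bibitem[Du et~al.(2019)]{Du19}
S.~S. Du, J.~D. Lee, H.~Li, L.~Wang and X.~Zhai.
Gradient descent finds global minima of deep neural networks.
In \emph{ICML}, 2019.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem[Li et~al.(2023)]{LCH23}
Y.~Li, S.-C. Chen and S.-J. Huang.
Implicit stochastic gradient descent for training physics-informed neural networks.
In \emph{AAAI}, 2023. arXiv:2303.01767.

\bibitem[Liao et~al.(2024)]{LDZ24}
F.-Y. Liao, L.~Ding and Y.~Zheng.
Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods.
arXiv:2312.16775, 2024.

\bibitem[Oymak and Soltanolkotabi(2019)]{OS19}
S.~Oymak and M.~Soltanolkotabi.
Overparameterized nonlinear learning: gradient descent takes the shortest path?
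In \emph{ICML}, 2019. arXiv:1812.10004.

\bibitem[Oymak and Soltanolkotabi(2020)]{OS20}
S.~Oymak and M.~Soltanolkotabi.
Towards moderate overparameterization: global convergence guarantees for training shallow neural networks.
\emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020. arXiv:1902.04674.

\bibitem[Xu et~al.(2024)]{Xu24}
X.~Xu, T.~Du, W.~Kong, B.~Shan, Z.~Huang and Y.~Li.
Convergence of implicit gradient descent for training two-layer physics-informed neural networks.
arXiv:2407.02827, 2024.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:proof}
We use $\rho$ and $f_\e$ from Section~\ref{sec:method}, and write
\[
\mu=\sqrt{\lambda_0/2},\qquad K=B^2\sqrt N,\qquad \beta=B^3\sqrt{N/m},\qquad \rho_0=\rho(\W_0).
\]
Note that $\mu\le K$, because $\lambda_0\le B^4$.

\begin{proof}
We need three facts, none of which involves the iteration.
By Lemma~\ref{lem:pos}, $\mu>0$.
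By Lemma~\ref{lem:smooth}, $\rho$ is $K$-Lipschitz, and each $\nabla f_\e$ is bounded by $K$ and $\beta$-Lipschitz.
By Lemma~\ref{lem:init}, with probability at least $1-\delta$,
\begin{equation}\label{good}
\norm{\nabla f_\e(\W_0)}\ge\frac{6\mu}{5}\ \text{ for all unit vectors }\e,
\qquad \beta\rho_0\le\frac{\mu^2}{10}.
\end{equation}
Fix such an initialization, and let
\[
S=\bigl\{\W:\ \rho(\W)+\mu\norm{\W-\W_0}\le\rho_0\bigr\}.
\]
We claim that if $\W\in S$ and $\V=\W-\alpha\nabla L(\V)$, then
\begin{equation}\label{key}
\rho(\W)-\rho(\V)\ \ge\ \mu\norm{\W-\V}\ \ge\ \alpha\mu^2\rho(\V).
\end{equation}
The theorem follows from the claim.
Indeed, the first inequality and the triangle inequality give $\V\in S$.
Since $\W_0\in S$, every iterate lies in $S$.
The outer terms then give $\rho(\W_n)\ge(1+\alpha\mu^2)\rho(\W_{n+1})$ for all $n$, and squaring yields \eqref{rate}.

To prove the claim, choose a unit vector $\e$ with $\bu(\V)-\y=\rho(\V)\e$, and put $\g=\nabla f_\e(\V)$.
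By \eqref{touch},
\begin{equation}\label{parallel}
\Delta:=\W-\V=\alpha\rho(\V)\g .
\end{equation}

\emph{Step 1: the step is short.}
Since $\alpha K^2\le\frac12$,
\[
\norm\Delta\le\alpha K\rho(\V)\le\alpha K\bigl(\rho(\W)+K\norm\Delta\bigr)\le\frac{\rho(\W)}{2K}+\frac{\norm\Delta}{2}.
\]
Thus $K\norm\Delta\le\rho(\W)$, and in particular
\begin{equation}\label{short}
\mu\norm\Delta\le\rho(\W).
\end{equation}

\emph{Step 2: a short step satisfies \eqref{key}.}
By \eqref{short} and $\W\in S$, we have $\norm\Delta+\norm{\W-\W_0}\le\rho_0/\mu$.
So $\W_0$ and the whole segment $[\V,\W]$ lie within distance $\rho_0/\mu$ of $\V$.
At all these points $\nabla f_\e$ differs from $\g$ by at most $\beta\rho_0/\mu\le\mu/10$.
In particular, \eqref{good} gives $\norm\g\ge11\mu/10$.
By \eqref{touch} and the mean value theorem, there is $\xi\in[\V,\W]$ with
\[
\rho(\W)-\rho(\V)\ \ge\ f_\e(\W)-f_\e(\V)\ =\ \inn{\nabla f_\e(\xi),\Delta}
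\ \ge\ \inn{\g,\Delta}-\frac{\mu}{10}\norm\Delta\ \ge\ \mu\norm\Delta,
\]
where the last inequality uses $\inn{\g,\Delta}=\norm\g\norm\Delta$, from \eqref{parallel}.
Finally, $\norm\Delta=\alpha\rho(\V)\norm\g\ge\alpha\mu\rho(\V)$.
This proves \eqref{key}.
\end{proof}

\subsection{Lemmas used in the proof of Theorem~\ref{thm}}
The three lemmas are standard in substance; their sources are given under Related Work.
We prove them under the hypotheses of Theorem~\ref{thm}.

\begin{lemma}\label{lem:pos}
The matrix $\mH^\infty$ is positive definite.
\end{lemma}
\begin{proof}
For $\mathbf c\in\R^N$ we have
$\mathbf c^T\mH^\infty\mathbf c=\E\,\|\sum_jc_j\sigma'(\w^T\x_j)\x_j\|^2$.
If this vanishes, then by continuity
\[
\sum_{j}c_j\sigma'(\w^T\x_j)\x_j=\mathbf 0\qquad\text{for all }\w\in\R^d.
\]
Fix $i$.
For $j\ne i$, let $\z_j$ be the component of $\x_i$ orthogonal to $\x_j$.
Then $\z_j^T\x_j=0$, and $\z_j^T\x_i\ne0$ by Assumption~\ref{ass2}.
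Differentiate the identity once in each of the $N-1$ directions $\z_j$.
Only the $i$th term survives:
\[
c_i\,\sigma^{(N)}(\w^T\x_i)\Bigl(\prod_{j\ne i}\z_j^T\x_i\Bigr)\x_i=\mathbf 0\qquad\text{for all }\w.
\]
As $\x_i\ne\mathbf 0$ and $\sigma$ is not a polynomial, $c_i=0$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For every unit vector $\e$, the gradient $\nabla f_\e$ is bounded by $K$ and is $\beta$-Lipschitz on $\R^{md}$.
Consequently $\rho=\max_\e f_\e$ is $K$-Lipschitz.
\end{lemma}
\begin{proof}
The $r$th block of the gradient,
\[
\frac{\partial f_\e}{\partial\w_r}=\frac{a_r}{\sqrt m}\sum_{i=1}^Ne_i\,\sigma'(\w_r^T\x_i)\,\x_i,
\]
depends on $\w_r$ alone.
Since $\sum_i|e_i|\le\sqrt N$, it has norm at most $B^2\sqrt{N/m}$ and is $B^3\sqrt{N/m}$-Lipschitz in $\w_r$.
Square both estimates and sum over $r$.
\end{proof}

\begin{lemma}\label{lem:init}
The bounds \eqref{good} hold with probability at least $1-\delta$.
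\end{lemma}
\begin{proof}
Let $\mH_{ij}=\inn{\nabla u_i(\W_0),\nabla u_j(\W_0)}$, so that $\norm{\nabla f_\e(\W_0)}^2=\e^T\mH\e$.
Each of the $N^2+N$ variables $\sqrt m\,(\mH_{ij}-\mH^\infty_{ij})$ and $u_i(\W_0)$ has the form $Z=m^{-1/2}\sum_{r=1}^mX_r$.
Here the $X_r$ are independent copies of, respectively,
\[
X=\x_i^T\x_j\,\sigma'(\w^T\x_i)\sigma'(\w^T\x_j)-\mH_{ij}^\infty
\qquad\text{or}\qquad X=a\,\sigma(\w^T\x_i),
\]
with $\w$ standard Gaussian and $a$ an independent uniform sign.

In both cases $\E\exp(tX)\le\exp(2B^8t^2)$ for all real $t$.
In the first case this follows, with $b=B^4$, from Hoeffding's lemma \citep{Hoe63}: if $|Y|\le b$, then $\E\exp(t(Y-\E Y))\le\exp(b^2t^2/2)$.
In the second case, $|\sigma(s)|\le B+B|s|$ and the convexity of $\cosh$ give
\[
\E\exp(tX)=\E\cosh\bigl(t\sigma(\w^T\x_i)\bigr)
\le\tfrac12\cosh(2Bt)+\tfrac12\E\cosh(2Bt\,\w^T\x_i)\le\exp(2B^4t^2).
\]
By independence, $\E\exp(tZ)\le\exp(2B^8t^2)$, so Markov's inequality gives $\Pr(|Z|>\tau)\le2\exp(-\tau^2/(8B^8))$.

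Take $\tau=4B^4\sqrt{\log(2N/\delta)}$, and note that $\tau\ge B$.
Outside an event of probability at most $2N^2\cdot2(\delta/(2N))^2\le\delta$, all the variables satisfy $|Z|\le\tau$.
The width condition in \eqref{hyp} says exactly that $N\tau/\sqrt m\le\lambda_0/(40B^3)$.
Therefore, for every unit vector $\e$,
\[
\e^T\mH\e\ \ge\ \lambda_0-\frac{N\tau}{\sqrt m}\ \ge\ \frac{39\lambda_0}{40}\ \ge\ \Bigl(\frac{6\mu}{5}\Bigr)^2,
\]
and
\[
\beta\rho_0\ \le\ \beta\sqrt N(\tau+B)\ \le\ 2B^3\frac{N\tau}{\sqrt m}\ \le\ \frac{\lambda_0}{20}=\frac{\mu^2}{10}.\qedhere
\]
\end{proof}

\section{Additional results for large learning rates}\label{app:large}

\subsection{Proximal minimizers}
\begin{proof}[Proof of Corollary~\ref{cor}]
Assume \eqref{good}.
The upper bound on $\alpha$ was used only in Step~1.
It therefore suffices to prove \eqref{short} when $\W\in S$ and $\V$ minimizes $\frac12\norm{\,\cdot-\W}^2+\alpha L$.

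Run an auxiliary IGD sequence from $\W$ with learning rate $1/(2K^2)$.
By \eqref{key}, it stays in $S$, its total length is at most $\rho(\W)/\mu$, and its residual tends to zero.
It thus converges to a point $\W^*$ with $L(\W^*)=0$ and $\norm{\W^*-\W}\le\rho(\W)/\mu$.
Comparing the proximal objective at $\V$ and at $\W^*$ gives $\norm{\V-\W}\le\norm{\W^*-\W}$, and \eqref{short} follows.
\end{proof}

\subsection{An implicit step that increases the loss}
Take $N=d=1$, $x_1=1$, $y_1=0$, $\sigma=\sin$ and any $\alpha\ge20$.
We show that for every width and every initialization $\W_0=(w_1,\dots,w_m)$, the equation $\V=\W_0-\alpha\nabla L(\V)$ has a solution with $L(\V)\ge m/8$.

Write $a_rw_r=b_r+2\pi k_r$ with $|b_r|\le\pi$ and $k_r\in\mathbb Z$.
For $t\ge10$, the function $z\mapsto z+t\cos z$ has negative derivative on $[\pi/6,5\pi/6]$, and it passes there from a value above $\pi$ to a value below $-\pi$.
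So it equals $b_r$ at a unique point $z_r(t)$ of that interval.
This point depends continuously on $t$, and $\sin z_r(t)\ge\frac12$.
The map $t\mapsto\frac{\alpha}{m}\sum_r\sin z_r(t)$ therefore sends $[\alpha/2,\alpha]$ continuously into itself and has a fixed point $t$.

Put $v_r=a_r(z_r(t)+2\pi k_r)$ and $\V=(v_1,\dots,v_m)$.
Then $u_1(\V)=t\sqrt m/\alpha\ge\sqrt m/2$, so $L(\V)\ge m/8$, and
\[
v_r+\alpha\frac{\partial L}{\partial w_r}(\V)=v_r+ta_r\cos v_r=a_r(b_r+2\pi k_r)=w_r .
\]
Since $\E L(\W_0)\le\frac12$, this step increases the loss with probability at least $1-4/m$.

\end{document}
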